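# One Aligned Pair Makes Sparse Domain Transfer Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain transfer (DT) seeks the map linking two distributions from unpaired samples. Shrestha et al. (2026) showed that a sparse Jacobian and one aligned pair can identify this map. Their theorem needs exact distributions, an exact pair, the global solution of a nonconvex problem, and an assumption about that solution.

We prove that one noisy pair suffices to *learn* the map, with time and sample size polynomial in the dimension $D$ and the inverse accuracy. The result covers every map whose outputs depend on boundedly many inputs, with slopes bounded above and below, along an unknown pattern that can be "peeled". Convolution stencils and triangular patterns have this property. The source coordinates may be dependent, provided that their low-order marginals are regular on the unit cube.

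For a fixed number $M\ge1$ of pairs, $D^{\Theta(1/M)}$ unpaired samples are necessary and sufficient. With no pair, $2^{\Omega(D)}$ can be necessary even when the map is identifiable. The same algorithm solves nonparametric nonlinear independent component analysis (ICA) for this class in polynomial time from $O(\log D)$ samples, without auxiliary variables.

## 1 Introduction

DT methods such as CycleGAN (Zhu et al., 2017) train a map so that the transformed source distribution equals the target distribution. Many maps achieve this, because the correct one can be composed with any measure-preserving automorphism (MPA) of the source (Galanti et al., 2018; Moriakov et al., 2020).

### 1.1 Identifiability and Learnability

Side information can remove this ambiguity. Shrestha and Fu (2024) use an attribute label for every sample. Shrestha et al. (2026) reduce the supervision to one aligned pair, called an *anchor*, when the Jacobian is sparse. They leave finite samples and noisy anchors open.

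These questions determine whether a single anchor is useful in high dimension. Estimating a $D$-dimensional distribution takes exponentially many samples in general, and no efficient method is known for minimizing Jacobian sparsity under a distribution constraint. We therefore ask whether one anchor permits learning with polynomial resources.

### 1.2 Contributions

*(i) Polynomial-time DT from one anchor.* Theorem 3.5 recovers the Jacobian pattern exactly and the map in the uniform norm. It tolerates errors in the anchors and in the target samples. All assumptions concern the true model, and none is a genericity condition. With $O(\log D)$ anchors, $\mathrm{poly}(1/\varepsilon)\log D$ unpaired samples give accuracy $\varepsilon$.

*(ii) Polynomial-time nonlinear unmixing.* For independent sources, Corollary 3.7 recovers the mixing function from target samples alone, up to the usual ambiguities. To our knowledge, (i) and (ii) are the first polynomial-time guarantees for nonparametric DT and nonlinear ICA with an unknown, non-triangular sparse Jacobian.

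*(iii) The value of an anchor.* Theorem 5.1 shows that the first anchor can reduce the sample size from exponential to polynomial. It also shows that our dependence on $D$, $M$, the accuracy and the anchor noise has the right form.

**Notation.** We write $[D]=\{1,\dots,D\}$, $x_U=(x_k)_{k\in U}$, and $\|\cdot\|$ for the maximum norm. The push-forward of $p_x$ by $g$ is $g_\#p_x$. A *cube symmetry* permutes the coordinates of $[0,1]^D$ and replaces some $x_k$ by $1-x_k$. Constants $c,C,C_0,\dots$ are positive and depend only on the parameters $s,\Lambda$ of Section 3, as do the constants in $O(\cdot)$.

## 2 Background

### 2.1 Domain Transfer from Finite Data

The model is
$$x\sim p_x \text{ on } [0,1]^D,\qquad y=g^\star(x)\in\mathbb R^D,\qquad p_y=g^\star_\#p_x .$$
Both $p_x$ and $g^\star$ are unknown. The learner receives:

- $n$ *source samples* from $p_x$;
- $n$ *target samples* $g^\star(x)+e$, whose *hidden inputs* $x\sim p_x$ are not observed;
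- $M$ *anchors* $(x^{(\ell)},y^{(\ell)})$, with $x^{(\ell)}\sim p_x$ and $y^{(\ell)}=g^\star(x^{(\ell)})+e^{(\ell)}$.

All draws from $p_x$ are independent. The errors are bounded and otherwise arbitrary, except that the unpaired data must be independent of the anchor inputs. In particular, the errors can absorb a small dense component of the true map.

**Definition 2.1.** An estimate $\hat g$ has *accuracy $\varepsilon$* if $\|\hat g(x)-g^\star(x)\|\le\varepsilon$ for all $x\in[0,1]^D$.

Let $S_i$ be the set of inputs on which output $i$ depends, and let $S_A=\bigcup_{i\in A}S_i$. Let $R_k=\{i:k\in S_i\}$ be the *readers* of input $k$. These sets are the rows and columns of the Jacobian pattern.

### 2.2 Prior Art: Single-Anchor Identifiability

Shrestha et al. (2026) build on Zheng et al. (2022). They assume *structural sparsity*, which means $\bigcap_{i\in R_k}S_i=\{k\}$ for every $k$. Their Assumption 3.3 further requires a constant matrix that carries rows of the true Jacobian into the support of the *estimated* Jacobian. Zheng et al. (2026) use a similar condition. It constrains the solution of the learning problem, and it cannot simply be dropped.

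**Proposition 2.2.** Let $p_x$ be uniform on $[0,1]^6$. There is an invertible, linear, structurally sparse $g^\star$ with the following property. For every finite set of exact anchors, infinitely many diffeomorphisms match $p_y$, fit the anchors, and have the Jacobian support of $g^\star$ at every point.

The proof is in Appendix D. A guarantee stated only in terms of the true model therefore needs a different condition on the pattern.

Other DT results treat linear maps (Gulrajani and Hashimoto, 2022) or several pairs of distributions (Botvinick-Greenhouse and Yang, 2026). Goldwasser et al. (2023) give information-theoretic bounds for translation in random language models.

### 2.3 Nonlinear Unmixing and DT

In nonlinear ICA, $x$ is unobserved and has independent coordinates. The problem is not identifiable in general (Hyvärinen and Pajunen, 1999). Recent positive results from a single distribution concern population identifiability (Manring and Huang, 2026; Wu, 2026). Lyu and Fu (2022) obtain finite-sample bounds using auxiliary variables. Chen et al. (2023) give efficient algorithms for smoothed polynomial transformations.

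Our method uses several classical ideas. Conditional quantiles determine a monotone triangular map (Rosenblatt, 1952), which Xi and Bloem-Reddy (2023) use for identifiability. Babaie-Zadeh et al. (2002) separate post-nonlinear mixtures using the boundary of the support. Kearns et al. (1994) recover the wiring of bounded fan-in OR gates from their output distribution. Resolving one variable at a time is the peeling decoder of Luby et al. (2001).

The link between these ideas is that **selecting samples with an extreme output fixes all inputs of that output**. Consider the ring $y_i=g_i(x_i,x_{i+1})$ with $D\ge4$ and increasing $g_i$, which is not triangular. Among samples with $y_1$ near its minimum, $(x_1,x_2)$ is near $(0,0)$. On these samples $(y_2,y_3)$ is nearly a triangular function of $(x_3,x_4)$. Quantile matching then recovers $g_3$ on its whole domain.

## 3 Peeling-Assisted DT

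Fix an integer $s\ge1$ and a number $\Lambda\ge1$, and put $r=s^3+s$.

**Assumption 3.1 (Sparse Jacobian with bounded slopes).** We have $1\le|S_i|\le s$ for all $i$, and every input has a reader. For each $k\in S_i$ there is a sign $\sigma_{ik}\in\{\pm1\}$ such that
$$\Lambda^{-1}\le\sigma_{ik}\,\frac{\partial g_i^\star}{\partial x_k}\le\Lambda\quad\text{on }[0,1]^D .$$

Only the corresponding bounds on difference quotients are needed. The learner knows $s$ and $\Lambda$, but not the sets $S_i$ or the signs.

For a list of outputs $j_1,\dots,j_m$, define
$$U_a=S_{j_1}\cup\dots\cup S_{j_a},\qquad N_a=U_a\setminus U_{a-1},\qquad U_0=\emptyset .$$
The *block* $N_a$ consists of the inputs that first appear at step $a$. It may be empty.

**Assumption 3.2 (Peelability).** For each output $i$ there is a list of outputs in which every $k\in S_i$ forms a block $\{k\}$ by itself.

**Proposition 3.3.** The following patterns are peelable, under any relabeling of inputs and outputs:

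1. triangular patterns with nonzero diagonal;
2. convolution patterns $S_i=i+\mathcal K$ on a periodic grid $(\mathbb Z/L\mathbb Z)^d$, for any finite stencil $\mathcal K\subset\mathbb Z^d$ with $L>3\operatorname{diam}_\infty\mathcal K$;
3. structurally sparse patterns whose bipartite input–output graph has no cycle of length 4 or 6.

The proof is in Appendix D. In case 2, each pixel may have its own nonlinear function. The relabeling allows any rearrangement of the pixels, such as a quarter turn of the image.

**Assumption 3.4 (Regular low-order marginals).** Every marginal of $p_x$ on at most $r$ coordinates has a $\Lambda$-Lipschitz density on the unit cube, with values in $[\Lambda^{-1},\Lambda]$.

A joint density need not exist, and correlations need not decay.

### 3.1 Main Results

**Theorem 3.5 (Learning from a single alignment).** Suppose that Assumptions 3.1, 3.2 and 3.4 hold. Let $M\ge1$ and $\varepsilon,\delta\in(0,1/2)$, and put
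$$h=c\min\left\{\varepsilon,\ \Big(\frac{\delta}{(2D)^{r+1}}\Big)^{1/M}\right\}.$$
Suppose that the anchor errors have norm at most $h$, the target errors have norm at most $h^2$, and
$$n\ge C\,h^{-2r}\log(D/\delta).$$
Then, with probability at least $1-\delta$, the algorithm of Section 4 recovers all $S_i$ and $\sigma_{ik}$ and returns an estimate of accuracy $\varepsilon$. It uses at most $C(n+M)D^{r+1}h^{-s}$ arithmetic operations and comparisons.

For $M=1$, the sample size, running time and inverse noise tolerance are polynomial in $D$, $1/\varepsilon$ and $1/\delta$. For $M\ge\log_2((2D)^{r+1}/\delta)$ we have $h=c\varepsilon$. The sample size is then logarithmic in $D$, and the noise tolerance does not depend on $D$.

The theorem does not require $g^\star$ to be invertible. It also holds with $D'\ne D$ outputs, with $\max(D,D')$ in the bounds.

Appendix A contains the proof, which has three steps.

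*Step 1: Extreme outputs reveal the pattern.* Fixing the inputs of the outputs in $A$ makes output $j$ constant exactly when $S_j\subseteq S_A$. Tests of this kind give the signed pattern up to a cube symmetry.

*Step 2: Quantile matching gives a short list.* Each output can be reconstructed from at most $r$ source coordinates. Trying all choices gives polynomially many candidates.

*Step 3: The anchor selects the labeling.* A candidate with a wrong input or a wrong direction of monotonicity fits an anchor with probability $O(h)$.

Two consequences are proved in Appendix B.

**Corollary 3.6 (Exact identifiability).** Under the same three assumptions, at most $2^DD!$ maps $g$ satisfy both $g_\#p_x=p_y$ and Assumption 3.1 (with the same $s$ and any $\Lambda$). For almost every exact anchor, $g^\star$ is the only one that fits it.

**Corollary 3.7 (Nonlinear ICA).** Let $g^\star$ satisfy Assumptions 3.1 and 3.2. Let the $x_k$ be independent, with unknown densities on $[0,1]$ taking values in $[\Lambda^{-1},\Lambda]$. From $C\varepsilon^{-2r}\log(D/\delta)$ exact target samples alone, one can compute $\hat g$ in polynomial time such that, with probability at least $1-\delta$,
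$$\sup_x\|\hat g(\Phi(x))-g^\star(x)\|\le\varepsilon,$$
where $\Phi$ is a permutation composed with coordinatewise monotone bijections of $[0,1]$.

## 4 Polynomial-Time Implementation

### 4.1 Evaluating the map from unpaired samples

A *probe* is a list $j_1,\dots,j_m$ with $m\le r$ and $|U_m|\le r$, in which each step is marked *low* or *free*. It determines a point $z\in[0,1]^{U_m}$.

- A free step must have a singleton block $\{k\}$, and $z_k$ is chosen freely.
- In a low step $a$, each $k\in N_a$ has $z_k=0$ if $\sigma_{j_ak}=1$, and $z_k=1$ otherwise.

The probe estimates the values $g^\star_{j_a}(z)$ in turn. Let $T_0$ be the set of all target samples. For $a=1,\dots,m$, compute $v_a$ as follows.

- **Low step.** Let $v_a=\min\{y_{j_a}:y\in T_{a-1}\}$.
- **Free step with block $\{k\}$.** Among source samples with $\|x_{U_{a-1}}-z_{U_{a-1}}\|\le h$, let $\alpha$ be the fraction with $\sigma_{j_ak}x_k\le\sigma_{j_ak}z_k$. (Take $\alpha=0$ if there are no such samples.) Let $v_a$ be the smallest value of $y_{j_a}$ in $T_{a-1}$ at which its empirical distribution function is at least $\alpha$.

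Then set
$$T_a=\{y\in T_{a-1}:|y_{j_a}-v_a|\le w_ah\},$$
where the constants $w_a$ are fixed in Appendix A.1. A probe with only low steps can be run without knowing the pattern or the source.

Associate with each unpaired sample the vector $(x,g^\star(x))\in\mathbb R^{2D}$, using the hidden input for a target sample. A *box* is a set defined by interval constraints on at most $r$ of these coordinates. Let $\mathcal E$ be the event that, in each of the two samples, every box has empirical frequency within $h^r/(2\Lambda)$ of its probability.

**Lemma 4.1 (Probing).** Suppose that Assumptions 3.1 and 3.4 hold, $h\le1$, and the target errors are at most $h^2$. On $\mathcal E$, every step of every probe satisfies
$$|v_a-g^\star_{j_a}(z)|\le Ch .$$
Moreover, $T_a$ contains every target sample whose hidden input is within $h$ of $z$ on $U_a$, and only samples whose hidden input is within $Ch$ of $z$ on $U_a$.

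### 4.2 The algorithm

**Stage 1: Pattern.** For each set $A$ of at most $s$ outputs, run the all-low probe on $A$ in a fixed order. Declare $S_j\subseteq S_A$ if the range of $y_j$ over the surviving samples is less than $1/(2\Lambda)$.

Call a set $O$ of outputs *open* if no $i\in O$ satisfies $S_i\subseteq S_{[D]\setminus O}$. The tests decide this, since a cover of $S_i$ has a subcover of size at most $s$. For each $(j,A)$ with $|A|\le s-1$ and $S_j\not\subseteq S_A$, form
$$R(j,A)=\{i:S_j\subseteq S_{A\cup\{i\}}\}.$$
Create one *unlabeled input* for each distinct open set of this form, with that set as its readers.

For each unlabeled input $k$, choose $(j,A)$ with $|A|\le s-1$ and $S_j\setminus S_A=\{k\}$, and set $\sigma_{jk}=1$. For every other reader $i$, run the all-low probes $(A,j)$ and $(A,i,j)$. Set $\sigma_{ik}=1$ if their last values differ by less than $1/(2\Lambda)$, and $\sigma_{ik}=-1$ otherwise.

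**Stage 2: Candidates.** For each output $i$, find a list as in Assumption 3.2 with at most $s^2$ entries, and append $i$. Mark the steps that introduce elements of $S_i$ as free, and all others as low.

A *labeling* assigns distinct source coordinates, each possibly reflected, to the inputs in this list. For each labeling, run the probe with $z_{S_i}$ ranging over the grid of mesh $1/\lceil1/h\rceil$. Write $v(z)$ for its last value, and form the monotone envelope
$$f(x)=\max\{v(z): z\text{ on the grid},\ \sigma_{ik}z_k\le\sigma_{ik}x_k\text{ for all }k\in S_i\}.$$
Through the labeling, this *candidate* is a function of $|S_i|$ source coordinates, monotone in a declared direction in each. Call these coordinates and directions its *signed support*.

**Stage 3: Alignment.** Accept a candidate for output $i$ if
$$|f(x^{(\ell)})-y_i^{(\ell)}|\le(C_0+1)h\quad\text{for all anchors},$$
with $C_0$ as in (1) below. Read the signed support of each output from any accepted candidate. Match each unlabeled input to the source coordinate with the same readers, and choose its reflection so that the signs agree. Return the candidates for this labeling.

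## 5 Lower Bounds

A learner *succeeds* on a family of instances if it attains the stated accuracy with probability at least $2/3$ on each. All instances below satisfy our three assumptions with $\Lambda=2$. The bounds hold regardless of running time. We take $n\ge1$ and $D\ge\max(s,2)$.

**Theorem 5.1 (The value of an anchor).**

(a) For large $D$, there is a family with $s=1$ in which $g^\star$ is a cube symmetry and every other cube symmetry $g$ has $\mathrm{TV}(g_\#p_x,p_y)\ge1/24$. Distribution matching identifies $g^\star$ among maps satisfying Assumption 3.1. Yet accuracy $1/4$ without anchors requires $n\ge2^{D/2}/10$.

(b) Suppose that $p_x$ is known to be uniform, there are no errors, and $M\ge1$. Accuracy $1/4$ requires
$$n\ge c\,\big(D^{1/M}/M^4\big)^s,$$
and accuracy $\varepsilon\le1/12$ requires $n+M\ge c\,\varepsilon^{-s}$.

(c) If anchor errors of size $D^{-1/M}$ are allowed, no learner succeeds with accuracy $1/4$, even when it knows $p_x$ and $p_y$.

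The proof is in Appendix C. For fixed $s$, $M$ and accuracy, the sample complexity is thus $D^{\Theta(1/M)}$ and the tolerable anchor noise is $D^{-\Theta(1/M)}$. The constants in these exponents depend only on $s$. By (b), the degree of the sample bound must grow with $s$.

## 6 Conclusion

For peelable sparse maps, unpaired data reduce a nonparametric problem to a polynomial list of candidates per output. One noisy anchor then determines the labeling of the inputs. This gives a finite-sample, polynomial-time guarantee for DT with no assumption on the estimate, and a corresponding guarantee for nonlinear ICA.

**Limitations.** The exponents are large and match the lower bounds only up to factors depending on $s$. The algorithm establishes tractability, and we make no claim about its practical speed. It relies on probability mass near the corners of low-dimensional marginals and on slopes that do not vanish. Our assumptions are therefore not implied by those of Shrestha et al. (2026). Peelability is sufficient, and we do not claim that it is necessary.

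## A Proof of Theorem 3.5

We use the following standard bound (Vershynin, 2018, Theorem 8.3.23, combined with the bounded differences inequality). For a class of sets of VC dimension $V$, with probability at least $1-\delta'$, all empirical frequencies are within an absolute constant times $\sqrt{(V+\log(1/\delta'))/n}$ of their probabilities.

Boxes on $r$ given coordinates have VC dimension $2r$, and there are at most $(2D)^r$ choices of coordinates. The assumed sample size therefore gives $\Pr(\mathcal E)\ge1-\delta/2$. Fix unpaired data satisfying $\mathcal E$.

For $|U|\le r$ and $z\in[0,1]^U$, the box $\{\|x_U-z\|\le h\}$ has probability at least $h^r/\Lambda$. Hence:

$(\ast)$ Every such box contains the hidden input of a target sample.

We need one more lemma, proved in A.1.

**Lemma A.1 (Structure of peelable patterns).** Under Assumptions 3.1 and 3.2:

1. The list in Assumption 3.2 can be chosen with at most $s^2$ entries.
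2. For each input $k$ there is $(j,A)$ with $|A|\le s-1$ and $S_j\setminus S_A=\{k\}$. The sets $R_k$ are distinct.
3. The open sets are exactly the unions of sets $R_k$. This part does not need Assumption 3.2.
4. The open sets of the form $R(j,A)$ are exactly $R_1,\dots,R_D$.

**Step 1: The pattern.** Consider the all-low probe on $A$, with point $z$.

If $S_j\subseteq S_A$, Lemma 4.1 shows that the range of $y_j$ over the survivors is at most $Ch$.

Otherwise, pick $k\in S_j\setminus S_A$. Extend $z$ to $S_A\cup S_j$ in two ways that differ only at $k$, where they take the values 0 and 1. These points involve at most $s^2+s\le r$ coordinates. By $(\ast)$, each has a hidden input within distance $h$, and both samples survive by Lemma 4.1. The range of $y_j$ is then at least $\Lambda^{-1}-Ch$.

For small $c$, all covering tests are thus correct. By Lemma A.1, the unlabeled inputs correspond bijectively to the true inputs.

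Now let $S_j\setminus S_A=\{k\}$ and $i\in R_k$. The points of the probes $(A,j)$ and $(A,i,j)$ agree on $S_j\setminus\{k\}$. They agree at $k$ if $\sigma_{ik}=\sigma_{jk}$, and take opposite endpoints otherwise. The last values therefore differ by at most $Ch$ in the first case, and by at least $\Lambda^{-1}-Ch$ in the second. So Stage 1 finds the signed pattern up to a cube symmetry. We call the labeling given by this symmetry *correct*.

**Step 2: The candidates.** Each list in Stage 2 has at most $s^2+1\le r$ entries and at most $s^3\le r$ inputs. Each output thus has at most $(2D)^r$ candidates.

Under the correct labeling the computation is a probe of the true model, so $|v(z)-g_i^\star(z)|\le Ch$ at every grid point. Every grid point in the maximum defining $f(x)$ has $g_i^\star(z)\le g_i^\star(x)$, and one of them is within $h$ of $x$. Consequently the correct candidate satisfies
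$$\sup_x|f(x)-g_i^\star(x)|\le C_0h. \tag{1}$$

**Step 3: The anchors.** By (1), the correct candidate is accepted.

Let $f$ be a candidate for output $i$ with a wrong signed support. Both supports have size $|S_i|$. There is therefore some $k\in S_i$ in which $f$ is constant or monotone in the direction $-\sigma_{ik}$. The function $\sigma_{ik}(g_i^\star-f)$ then increases in $x_k$ at rate at least $\Lambda^{-1}$.

For any values of the other coordinates, the set of $x_k$ with $|g_i^\star-f|\le(C_0+2)h$ has length at most $2\Lambda(C_0+2)h$. This condition involves at most $2s\le r$ coordinates, whose density is at most $\Lambda$. Its probability is thus at most $C_1h$, where $C_1=2\Lambda^2(C_0+2)$.

Acceptance requires this condition at every anchor. The anchor inputs are independent of each other and of $f$. If $c\le1/C_1$, the probability that any wrong signed support is accepted is at most
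$$D(2D)^r(C_1h)^M\le\delta/2 .$$
Outside this event, Stage 3 obtains the true signed pattern. The reader sets are distinct and nonempty, so it selects the correct labeling. By (1), the estimate has accuracy $\varepsilon$ once $c\le1/C_0$.

**Running time.** A probe costs $O(n)$ operations with linear-time selection. Stage 1 costs $O(nD^{s+1}+D^{2s+1})$. Exhaustive search finds all lists in time $O(D^{s^2+1})$. Stage 2 runs $O(D^{r+1}h^{-s})$ probes, and the envelopes are computed by running maxima along the grid axes. Stage 3 makes $O(MD^{r+1})$ table lookups. $\square$

### A.1 Proofs of Lemmas

**Proof of Lemma 4.1.** Write $g=g^\star$, and define subsets of $[0,1]^D$ by
$$V_a(t)=\{x:\|x_{U_a}-z_{U_a}\|\le t\},$$
$$G_a^\pm=\{x:|g_{j_b}(x)-v_b|\le w_bh\pm h^2\text{ for all }b\le a\}.$$
The sets $G_a^\pm$ are boxes and depend only on $x_{U_a}$. A target sample lies in $T_a$ if its hidden input is in $G_a^-$, and only if it is in $G_a^+$. Since $\mathcal E$ covers all boxes, it applies to these data-dependent ones.

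We construct constants $e_a,\rho_a$ by induction, set $w_a=e_a+s\Lambda+1$, and prove
$$|v_a-g_{j_a}(z)|\le e_ah, \tag{2}$$
$$V_a(h)\subseteq G_a^-\subseteq G_a^+\subseteq V_a(\rho_ah). \tag{3}$$
These imply the lemma because there are at most $r$ steps. Statement (3) is trivial for $a=0$. Assume both statements for the steps before $a$, and put
$$\varphi(t)=g_{j_a}(z_{U_{a-1}},t),\qquad t\in[0,1]^{N_a}.$$
Each $g_j$ is $s\Lambda$-Lipschitz, so (3) gives
$$g_{j_a}(x)=\varphi(x_{N_a})+O(h)\ \text{ on }G_{a-1}^+,\qquad y_{j_a}=\varphi(x_{N_a})+O(h)\ \text{ on }T_{a-1}. \tag{4}$$

*Proof of (2) for a low step.* The minimum of $\varphi$ is $\varphi(z_{N_a})=g_{j_a}(z)$. By (4), $v_a\ge g_{j_a}(z)-O(h)$. By $(\ast)$, some hidden input lies in $V_a(h)\subseteq G_{a-1}^-$. That sample belongs to $T_{a-1}$ and gives $v_a\le g_{j_a}(z)+O(h)$.

*Proof of (2) for a free step.* Let $N_a=\{k\}$, $U=U_{a-1}$ and $u=|U|\le r-1$. Reflecting $x_k$ if necessary, assume that $\varphi$ is increasing.

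By Assumption 3.4, the conditional distribution function of $x_k$ given $x_U$ is $2\Lambda^2$-Lipschitz in $x_U$, and its density is at least $\Lambda^{-2}$. Let $F$ be this function at $x_U=z_U$. For $G=V_{a-1}(h)$ or $G=G_{a-1}^-$, statement (3) gives
$$\Pr(G)\ge h^u/\Lambda,\qquad \sup_t|\Pr(x_k\le t\mid G)-F(t)|=O(h).$$
On $\mathcal E$, the frequencies of $G$ and $G\cap\{x_k\le t\}$ have error at most $h^{u+1}/(2\Lambda)$. In either sample, the empirical distribution function of $x_k$ within $G$ is therefore $F+O(h)$, uniformly. In particular,
$$\alpha=F(z_k)+O(h).$$

We next bound the effect of the target errors. A point of $G_{a-1}^+\setminus G_{a-1}^-$ lies in $V_{a-1}(\rho_{a-1}h)$. For some $b<a$, its value $g_{j_b}(x)$ lies in one of two intervals of length $2h^2$. Fix one input of $j_b$. Given the other coordinates, the slope bound confines this input to a set of length at most $4\Lambda h^2$. The other $u-1$ coordinates of $x_U$ range over intervals of length $O(h)$. Hence
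$$\Pr(G_{a-1}^+\setminus G_{a-1}^-)=O(h^{u+1}).$$
For $a=1$ this set is empty. On $\mathcal E$ its frequency is also $O(h^{u+1})$, while $G^-_{a-1}$ has frequency at least $h^u/(2\Lambda)$. The empirical distribution function $\hat F$ of the hidden coordinate $x_k$ over $T_{a-1}$ thus satisfies $\sup|\hat F-F|=O(h)$.

Let $\hat t$ be its empirical $\alpha$-quantile, so that $\hat F(\hat t-)\le\alpha\le\hat F(\hat t)$. Then $F(\hat t)=F(z_k)+O(h)$, and the density bound gives $\hat t=z_k+O(h)$. Order statistics commute with increasing maps and change by at most the size of a uniform perturbation. By (4),
$$v_a=\varphi(\hat t)+O(h)=g_{j_a}(z)+O(h).$$
Take $e_a$ to be the larger of the constants obtained for the two kinds of step.

*Proof of (3).* The first inclusion follows from (2) and the choice of $w_a$. For the last, let $x\in G_a^+$. By (2) and (4), $|\varphi(x_{N_a})-\varphi(z_{N_a})|=O(h)$. For both kinds of step,
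$$|\varphi(t)-\varphi(z_{N_a})|\ge\Lambda^{-1}\|t-z_{N_a}\|.$$
In a free step this is the slope bound. In a low step it holds because moving any coordinate away from the corner $z_{N_a}$ increases $\varphi$ at rate at least $\Lambda^{-1}$. Hence $\|x_{N_a}-z_{N_a}\|=O(h)$, which completes the induction. $\square$

**Proof of Lemma A.1.**

1. For each $k\in S_i$, keep the output that introduces $k$, together with the outputs that introduce its other inputs. Keep the original order. At most $s^2$ entries remain, and each $k\in S_i$ still forms its own block.

2. Take a list in which some output $j$ introduces $k$ alone. For each other input of $j$, put into $A$ an earlier output that reads it. Then $S_j\setminus S_A=\{k\}$. Two inputs with the same readers would always appear in the same block, so the sets $R_k$ are distinct.

3. The relation $S_i\not\subseteq S_{[D]\setminus O}$ says that some $k\in S_i$ has $R_k\subseteq O$. It holds for all $i\in O$ exactly when $O$ is a union of reader sets.

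4. By definition, $R(j,A)=\bigcap_{k\in S_j\setminus S_A}R_k$. By part 2, every $R_k$ has this form, and it is open by part 3. Conversely, suppose that $R(j,A)$ is open. It contains $j$, so $j\in R_l\subseteq R(j,A)$ for some $l$. It is disjoint from $A$, so $l\in S_j\setminus S_A$. Hence $R(j,A)\subseteq R_l$, and equality holds. $\square$

## B Proofs of the Corollaries

**Proof of Corollary 3.6.** Let $g$ satisfy Assumption 3.1 and $g_\#p_x=p_y$. Enlarge $\Lambda$ to cover both maps. Exact unpaired data have the same law under $g$ and $g^\star$.

The covering tests use only Assumptions 3.1 and 3.4. For small $h$ and large $n$, they are correct with probability above $1/2$ under each map. The two maps thus have the same covering relation and the same open sets.

Fix $k$, and take $(j,A)$ with $S_j\setminus S_A=\{k\}$. Any open subset of $R_k$ containing $j$ contains some $R_l\ni j$ disjoint from $A$. This forces $l=k$, so the subset is $R_k$ itself. Now $R_k$ is a union of reader sets of $g$, each of which is open. One of them contains $j$ and therefore equals $R_k$.

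Both maps have $D$ inputs, so their patterns agree up to a permutation. In particular, $g$ is peelable. By Step 1, its signed pattern is one of at most $2^DD!$ possibilities.

If two solutions have the same signed pattern, the same function of the data approximates both within $C_0h$ by (1), each with probability above $1/2$. Letting $h\to0$ shows that they are equal. This proves the bound on the number of solutions.

If a solution $g$ has a different signed pattern from $g^\star$, then some $g_i-g_i^\star$ is strictly monotone in some $x_k$. It depends on at most $2s$ coordinates, so its zero set has probability zero. A finite union of such sets is null. $\square$

**Proof of Corollary 3.7.** Let $F$ apply the marginal distribution functions coordinatewise. Then $F(x)$ is uniform, and $g^\star\circ F^{-1}$ satisfies Assumption 3.1 with $\Lambda^2$ in place of $\Lambda$.

Take $h=c\varepsilon$. Stage 1 finds the signed pattern of $g^\star\circ F^{-1}\circ\tau^{-1}$ for some cube symmetry $\tau$. The uniform law and the event $\mathcal E$ for the target sample are invariant under $\tau$.

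Run Stage 2 in the unlabeled inputs, using the exact level $\alpha=z_k$ or $\alpha=1-z_k$ according to the sign. No source samples are needed. Inequality (1) gives the claim with $\Phi=\tau\circ F$. $\square$

## C Proof of Theorem 5.1

**Part (a).** Let $b(x)\in\{0,1\}^D$ be the vertex nearest to $x$. Let $\psi(t)=1$ if $|t-1/2|>1/4$, and $\psi(t)=-1$ otherwise. Draw independent uniform signs $\xi(b)$, and put
$$p_x(x)=1+\xi(b(x))\prod_{k=1}^D\psi(x_k).$$
The function $\psi$ integrates to zero on each half of $[0,1]$. All marginals on $D-1$ coordinates are therefore uniform. Let $g^\star$ be the identity or the reflection of $x_1$, with equal probability.

For a cube symmetry $\tau$, the distance $\mathrm{TV}(\tau_\#p_x,p_x)$ is the fraction of vertices with $\xi(\tau b)\ne\xi(b)$. If $\tau$ is not the identity, its fixed vertices lie in a proper affine subspace of $\mathbb F_2^D$. It thus moves at least half the vertices, and its cycles contain at least $2^D/6$ disjoint pairs $\{b,\tau b\}$.

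By Hoeffding's inequality, the distance is at least $1/24$ except with probability $e^{-2^D/48}$. A union bound over the $2^DD!$ symmetries shows that the stated margin holds with probability $1-o(1)$. Our family consists of the instances where it holds. A map satisfying Assumption 3.1 with $s=1$ and preserving uniform marginals is a cube symmetry, so $g^\star$ is identifiable.

Consider the $2n$ source samples and hidden inputs. Their nearest vertices are independent, uniform, and independent of $\xi$. They are distinct except with probability at most $2n^2/2^D$. Given distinct vertices, averaging over $\xi$ makes the points independent and uniform in their subcubes.

Under either map, the averaged data law is thus within $2n^2/2^D$ of uniform in total variation. If $n\le2^{D/2}/10$, the two data laws are within $0.04$ of each other. The maps are at uniform distance 1, so the average failure probability on our family is at least $0.48-o(1)>1/3$.

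**Part (b).** Write $u=(x_1,\dots,x_{s-1})$, and set $g_k(x)=x_k$ for $k<s$. For $i\ge s$, set
$$g_i(x)=x_{\pi(i)}+\sum_{k<s}x_k+\Theta_i(u,x_{\pi(i)}), \tag{5}$$
where $\pi$ permutes $\{s,\dots,D\}$ and each $\Theta_i$ is $\frac12$-Lipschitz. The pattern is triangular after relabeling, and all slopes lie in $[1/2,3/2]$.

For the second bound, compare the map with all $\Theta_i=0$ to the map in which one $\Theta_i$ is a tent of height $3\varepsilon$ on a cube of side $12\varepsilon$. The data coincide unless a hidden input or an anchor hits this cube. No estimate has accuracy $\varepsilon$ for both maps. Success therefore requires $(n+M)(12\varepsilon)^s\ge1/3$.

For the first bound, suppose that $1\le n<c(D^{1/M}/M^4)^s$, and put
$$L=\Big\lfloor\frac{D^{1/M}}{32000\,sM^2}\Big\rfloor,\qquad \omega=\frac1{100sM},\qquad\Delta=\frac{\omega}{2L}.$$
For small $c$, our supposition implies that $D\ge2s$ is large, $L\ge13M^2$, and $4Mn/L^s\le0.05$.

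Divide $[0,1]^s$ into cells $Q$ of side $1/L$. Choose $\pi$ uniformly, and let
$$\Theta_i=\sum_Q\theta_{iQ}\min\{1,(L/\omega)\operatorname{dist}_\infty(\cdot,\mathbb R^s\setminus Q)\},$$
with independent $\theta_{iQ}$ uniform on $[-\Delta,\Delta]$. These functions are $\frac12$-Lipschitz.

*Two inputs look alike on the anchors.* Call a number *safe* if its distance from every multiple of $1/L$ is at least $\omega/L$. Call an input $k\ge s$ *good* if its $M$ anchor values are safe and lie in different grid intervals. Inputs are good independently, each with probability at least $1-2\omega M-M^2/L\ge0.9$.

With probability at least $0.95$, all anchor values of $u$ are safe and at least $D/4$ inputs are good. By the pigeonhole principle in $[0,1]^M$, two good inputs $k,l$ then satisfy
$$\max_\ell|x_k^{(\ell)}-x_l^{(\ell)}|\le8D^{-1/M}.$$
Condition on such anchor inputs and on $\pi^{-1}$ outside $\{k,l\}$. Two equally likely hypotheses remain. They differ by exchanging $k$ and $l$ between two outputs $i,j$.

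*Coupling the hypotheses.* Call a cell *relevant* if it contains some $(u^{(\ell)},x_k^{(\ell)})$ or $(u^{(\ell)},x_l^{(\ell)})$. There are at most $2M$ relevant cells.

Under each hypothesis, the $2M$ anchor values of outputs $i,j$ are independent and uniform on intervals of length $2\Delta$. Between the hypotheses, the centers move by at most $8D^{-1/M}$. The coefficients of $i,j$ on relevant cells can thus be coupled so that these values agree, except with probability at most $8MD^{-1/M}/\Delta\le0.05$.

Share all other coefficients and the source samples. Exchange coordinates $k,l$ in the hidden inputs. The target samples then agree unless some hidden $(u,x_k)$ or $(u,x_l)$ falls in a relevant cell. This has probability at most $4Mn/L^s\le0.05$.

The data thus coincide with probability at least $0.9$, while the two maps are at uniform distance at least $1-2\Delta>1/2$. The average failure probability is at least $0.95\cdot0.45>1/3$.

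**Part (c).** Let $p_x$ be uniform and let $g^\star$ be a uniformly random coordinate permutation. Then $p_y$ carries no information about $g^\star$. By the pigeonhole principle, two inputs have values within $2D^{-1/M}$ of each other at every anchor. Choose such a pair from the anchor inputs alone, and report the midpoint of their values in both corresponding outputs. The errors are at most $D^{-1/M}$, and the data are unchanged when the two inputs are exchanged in $g^\star$. The two maps are at uniform distance 1, so the average failure probability is at least $1/2$. $\square$

## D Proofs of Propositions 2.2 and 3.3

**Proof of Proposition 2.2.** Index the six inputs by the two-element subsets of $\{3,4,5,6\}$. Outputs 1 and 2 read every input. Output $i\ge3$ reads the subsets containing $i$. For distinct $i,j\ge3$, the intersection $S_i\cap S_j$ is the single input $\{i,j\}$, so structural sparsity holds.

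Outputs $1,\dots,6$ can be matched to the inputs $\{3,5\},\{4,6\},\{3,4\},\{4,5\},\{5,6\},\{3,6\}$. Hence some invertible matrix has exactly this support. Let $g^\star$ be that matrix.

Choose a nonzero smooth function $\chi$ supported in a ball inside $g^\star((0,1)^6)$ that contains no anchor output. The vector field $(\partial_2\chi,-\partial_1\chi,0,0,0,0)$ is nonzero and divergence free. Its flow $m_t$ preserves $p_y$, fixes the anchor outputs, and changes only the first two coordinates.

For small $t$, the first two Jacobian rows of $m_t\circ g^\star$ still have no zero entry, and the other rows are unchanged. These maps give infinitely many solutions. $\square$

**Proof of Proposition 3.3.**

1. List the outputs in triangular order.

2. Translate $\mathcal K$ so that its lexicographically largest element is 0. For output $i$, list the outputs in $i+\mathcal K+\mathcal K$ in increasing lexicographic order. Their inputs lie in $i+\mathcal K+\mathcal K+\mathcal K$, which embeds in the periodic grid, so we may argue in $\mathbb Z^d$. Let $k\in i+\mathcal K$. Output $k$ is on the list, and earlier outputs read only smaller inputs. Any other input $l$ of output $k$ is read by the earlier output $l$. Hence $k$ forms its own block.

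3. If $|S_i|=1$, use the list $(i)$. Otherwise, structural sparsity gives each $k\in S_i$ a reader $j(k)\ne i$. As there are no 4-cycles, $S_{j(k)}\cap S_i=\{k\}$. Each $l\in S_{j(k)}\setminus\{k\}$ likewise has a reader other than $j(k)$. That reader has no input in $S_i$, since such an input would close a cycle of length 4 or 6. List all these further readers first, followed by the outputs $j(k)$. Each $j(k)$ then introduces $k$ alone. $\square$
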